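# Beyond Consistency: Sharp Particle Complexity of Persistent-Pool Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Power Backtrack SMC (PB-SMC) guides a language model with a process reward model while keeping earlier prefixes available for expansion. Its existing guarantee is convergence in probability as the particle budget $N$ grows, for a fixed horizon $T$, a finite prefix space and bounded scores. We replace this guarantee by a finite-sample bound that needs neither finiteness nor boundedness. For bounded scores, we show that the worst-case mean squared error is $\Theta(\min\{1,\kappa T^2/N\})$, where $\kappa$ is the ratio of the largest to the smallest powered score. Once $\kappa$ exceeds a constant, the total variation error of the returned sample has the same order. The quadratic dependence on $T$ occurs even with a perfect reward model, and it is caused by the mixture weights. We introduce *depth-balanced weights*, which keep the pool size, target and generation budget unchanged. When the scores approximate a value function within a constant factor, these weights reduce the error to order $T/N$. No algorithm that samples the same number of reasoning steps has a better worst-case mean squared error rate.

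## 1 Introduction

A process reward model (PRM) lets a sampler direct computation toward promising partial solutions. Sequential Monte Carlo (SMC) does this by resampling prefixes of a common length, so a discarded prefix never returns. Tran et al. [1] proposed PB-SMC, which resamples from a pool of prefixes of all lengths. Their main theorem says that the weighted pool converges in probability to a powered PRM target as $N\to\infty$.

That theorem does not say how large $N$ must be. The question is harder than for ordinary SMC because the mixture weights do not telescope along a trajectory. Bounding them one round at a time gives constants exponential in the horizon, even at a fixed power.

We instead follow the ancestry of a target prefix backward in time. All the future weight of a particle lies in the subtree below it, and this gives polynomial upper bounds. The same view exposes a bottleneck: a constant fraction of the target can depend on a $1/T$ fraction of the pool. We prove that this bottleneck determines the worst-case error, and we remove it by changing the weights.

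**Contributions.** We prove a finite-sample bound for PB-SMC that holds whenever its targets are defined (Theorem 1). We deduce the rate $\kappa T^2/N$ for bounded scores, including under the adaptive power schedule (Theorem 2). These two results contain the main theorem of [1]. We then prove a matching lower bound in $\kappa$, $T$ and $N$ simultaneously (Theorem 3). Finally, we give weights that save a factor of $T$ and are minimax optimal for approximate value functions (Theorem 4).

## 2 Related Work

**Persistent pools and backtracking.** PB-SMC [1] builds on Persistent Sampling [2] and the balance heuristic of multiple importance sampling [3]. To our knowledge, no bound with explicit horizon dependence was known for it. VGB [4] backtracks with a single random walk and has polynomial guarantees when the PRM approximates a value function. Our condition (S2) is of that type.

**Guarantees for PRM-guided SMC.** Golowich et al. [5] bound the total variation error of frontier-only SMC by $O(T/\sqrt N)$ under action-level coverage and $\chi^2$ conditions. Zhu and Lu [6] obtain $O(T/N)$ under bounded score ratios and Bellman error $O(1/T)$. Both concern a target on complete traces. Our target is the all-lengths distribution of [1], for which we obtain a $1/N$ rate from a second-moment condition alone.

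**Finite-sample SMC theory.** Fixed-horizon $1/N$ rates for bounded weights are classical [7]. The closest technical work is that of Andrieu, Lee and Vihola [8] and Huggins and Roy [9]. They bound the output law from below through a size-biased normalizing constant, and obtain error $O(T/N)$ when normalized future weights are uniformly bounded. We use their size-biasing idea. For PB-SMC, however, those future weights can grow linearly in $T$. Our moment recursion is related to Schweizer's [10], and our truncation is in the spirit of [12]. The freedom to choose a backward kernel comes from [11]. Our extinction estimate adapts the generating-function argument for critical branching processes [13].

## 3 Problem Setup and the Frontier Bottleneck

### 3.1 Prefixes, scores and targets

Reasoning steps come from a countable set. Let $p$ be the law of the language model, with a normalized next-step kernel at every prefix. Let $\mathcal X_d$ be the set of $d$-step prefixes of positive probability.

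We write $|z|$ for the length of $z$ and $\mathrm{pa}(z)$ for its parent. The prompt $x_0$ has length zero. The relation $u\preceq z$ means that $u$ is a nonempty initial segment of $z$, and $[u]=\{z:u\preceq z\}$. We set $p(z\mid u)=p(z)/p(u)$, so that $p(u\mid u)=1$, and $H_t=\sum_{j=1}^t1/j$.

Given scores $r(z)>0$ and powers $\beta_t\ge0$, put $g_t=r^{\beta_t}$ and

$$
\widetilde\pi_t(z)=p(z)g_t(z)\mathbf 1\{1\le |z|\le t+1\},\qquad Z_t=\sum_z\widetilde\pi_t(z),\qquad \pi_t=\widetilde\pi_t/Z_t .
$$

Throughout, $T\ge1$ and $Z_t<\infty$ for $0\le t\le T$. Powers are deterministic unless stated otherwise.

### 3.2 Errors and score conditions

For the normalized weighted pool $\widehat\pi_t$, define

$$
\mathrm{MSE}_t=\sup_{0\le f\le1}\mathbb E\big(\widehat\pi_t(f)-\pi_t(f)\big)^2,\qquad
\mathrm{Bias}_t=\sup_{0\le f\le1}\big|\mathbb E\widehat\pi_t(f)-\pi_t(f)\big|.
$$

The bias is the total variation distance between the target and the law of one prefix drawn from the pool. Some results use one of the following conditions.

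- **(S1) Bounded scores.** We have $0<R_{\min}\le r\le R_{\max}<\infty$ and $\beta_0\le\dots\le\beta_T$. Put $\rho=R_{\max}/R_{\min}$ and $\kappa=\rho^{\beta_T}$.
- **(S2) Approximate values.** The power $\beta$ is constant, and $L^{-1}V\le r^\beta\le LV$ for a positive function $V$, also defined at $x_0$, satisfying
$$V(u)=\sum_{z:\,\mathrm{pa}(z)=u}p(z\mid u)V(z),\qquad V(z)\le A\,V(\mathrm{pa}(z)).$$

Under (S2), the range of the scores may be exponential in $T$ while $A$ and $L$ stay constant.

### 3.3 The frontier bottleneck

Here is an informal account of the lower bound. With constant scores, $\pi_t$ is uniform over $t+1$ lengths. Only about $N/t$ expansions therefore come from the *frontier*, the prefixes of maximal possible length. Their number behaves like a critical branching process, which is likely to die out over $T$ rounds unless $N/T\gtrsim T$. Under the PB-SMC weights, a constant fraction of the final target descends from the frontier at round $T/2$. If the frontier dies, that mass is lost.

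## 4 Persistent-Pool SMC with a General Split

### 4.1 Master algorithm

A prefix enters the pool either as a new child or as a retained copy. A *split* $a_t(z)$ is the share of its target mass assigned to the first route. We require $a_t(z)=0$ for $|z|=1$, $a_t(z)=1$ for $|z|=t+1$, and $0<a_t(z)<1$ otherwise.

**Algorithm 1.** Draw $N$ independent one-step prefixes and give them weights $W_0=g_0$. For $t=1,\dots,T$:

1. Draw $N$ parents independently from $\widehat\pi_{t-1}$. Extend each by one model step to form $\mathcal B_t$.
2. Independently draw $Nt$ prefixes from $\widehat\pi_{t-1}$ to form $\mathcal S_t$.
3. Let $\widehat\pi_t$ be the normalized measure on $\mathcal P_t=\mathcal B_t\uplus\mathcal S_t$ with weights

$$
W_t(z)=\begin{cases}
a_t(z)\,\dfrac{g_t(z)}{g_{t-1}(\mathrm{pa}(z))},&z\in\mathcal B_t,\\[3mm]
\dfrac{1-a_t(z)}{t}\,\dfrac{g_t(z)}{g_{t-1}(z)},&z\in\mathcal S_t.
\end{cases}\tag{1}
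$$

### 4.2 Two instantiations

| Method | Split for $2\le\lvert z\rvert\le t$ |
|---|---|
| PB-SMC [1], with $0<\alpha_t<1$ | $a_t(z)=\dfrac{\alpha_tg_{t-1}(\mathrm{pa}(z))}{\alpha_tg_{t-1}(\mathrm{pa}(z))+(1-\alpha_t)g_{t-1}(z)}$ |
| Depth-balanced weights | $a_t(z)=\dfrac{\lvert z\rvert-1}{t}$ |

For the first row, (1) gives the weights $\alpha_tF_t$ and $(1-\alpha_t)F_t/t$ of [1], where

$$
F_t(z)=\frac{g_t(z)}{\alpha_tg_{t-1}(\mathrm{pa}(z))\mathbf 1\{|z|\ge2\}+(1-\alpha_t)g_{t-1}(z)\mathbf 1\{|z|\le t\}}.\tag{2}
$$

The default mixture schedule of [1] has $1/2\le\alpha_t\le5/7$. Its adaptive power schedule, with step $\gamma>0$, is

$$
\beta_{t+1}=\beta_t+\gamma\Big(1-\sigma_t+\frac1{|\mathcal P_t|}\Big),\qquad
\sigma_t=\frac{\sum_{z\in\mathcal P_t}r(z)^2}{\big(\sum_{z\in\mathcal P_t}r(z)\big)^2}.\tag{3}
$$

## 5 Guarantees

### 5.1 A finite-sample bound for arbitrary scores

For $v\in\{\mathrm{pa}(u),u\}$, let

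$$
D_t(v,u)=\max_{|v|-1\le i<s\le t}\frac{\pi_s([u])}{\pi_i(v)\,p(u\mid v)},
$$

with the conventions $\pi_i(x_0)=1$ for $i\ge-1$ and $\max\emptyset=0$. This compares the target mass below $u$ with the chance of proposing $u$ from $v$. Define

$$
K_t(z)=\sum_{u\preceq z}D_t(\mathrm{pa}(u),u)+H_t\max_{u\preceq z}D_t(u,u),\qquad
\varepsilon_t=\pi_t\big(\min\{1,K_t/N\}\big).
$$

**Theorem 1 (Finite-sample error of the persistent pool).** *For every split, every $N\ge1$, every $t\le T$ and every prefix $z$,*

$$
\mathbb E\widehat\pi_t(z)\ge\Big(1-\frac{K_t(z)}N\Big)\pi_t(z),\qquad
\mathrm{Bias}_t\le\varepsilon_t,\qquad \mathrm{MSE}_t\le8\varepsilon_t .
$$

*Moreover, $\varepsilon_t\to0$ as $N\to\infty$. If the power is constant, then*

$$
\varepsilon_t\le\frac1N\sum_{1\le|u|\le t+1}\pi_t([u])^2\left(\frac1{m_t(\mathrm{pa}(u))\,p(u\mid\mathrm{pa}(u))}+\frac{H_t}{m_t(u)}\right),\tag{4}
$$

*where $m_t(x_0)=\pi_t(\mathcal X_1)$ and $m_t=\pi_t$ elsewhere.*

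Theorem 1 gives mean-square consistency without a finite prefix space or any bound on the scores. It also bounds the probability of returning each individual prefix. At constant power, the rate is controlled by the final target alone. The proof is in Appendix A.

### 5.2 The worst-case rate of PB-SMC

**Theorem 2 (Quadratic upper bound).**

*(a) Let $C_*=\kappa$ under (S1), or $C_*=AL^2$ under (S2). For every split and every $t\le T$,*

$$
\mathrm{Bias}_t\le\frac{C_*(t+1)^2}N,\qquad\mathrm{MSE}_t\le\frac{8C_*(t+1)^2}N .
$$

*(b) Run PB-SMC with scores in $[R_{\min},R_{\max}]$ and the adaptive powers (3). Put $\kappa_*=\rho^{\max\{\beta_0,1\}+\gamma T}$. For every $t\le T$, relative to the target with power $\beta_0+\gamma t$,*

$$
\mathrm{Bias}_t\le\frac{3\kappa_*(T+1)^2}N,\qquad\mathrm{MSE}_t\le\frac{28\kappa_*(T+1)^2}N .
$$

*The MSE bound also holds relative to the target with the realized power $\beta_t$.*

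**Theorem 3 (Matching lower bound).** *For each $b\in(0,1)$ there are $c>0$, $T_0$ and $\kappa_0$ with the following property. Let $T\ge T_0$, $N\ge1$ and $\kappa\ge1$. Fix any schedules with $\alpha_t\le1-b$ and $0\le\beta_0\le\dots\le\beta_T$, where $\beta_T>0$. Then there is a model with two traces and $\rho^{\beta_T}\le\kappa$ on which PB-SMC has*

$$
\mathrm{MSE}_T\ge c\min\{1,\kappa T^2/N\}.
$$

*If $\kappa\ge\kappa_0$, there is also such a model with $\mathrm{Bias}_T\ge c\min\{1,\kappa T^2/N\}$.*

Theorem 3 covers the default mixture schedule, with $b=2/7$. At $\kappa=1$ the scores are constant, so they form an exact value function and the powers play no role. In that model, as $T\to\infty$, we have $\mathrm{MSE}_T\to0$ **if and only if** $N/T^2\to\infty$. Theorems 2 and 3 are proved in Appendices B and C.

### 5.3 Depth-balanced weights

Under the depth-balanced split, the length of an ancestor follows a time-reversed Pólya urn. This chain sends the uniform law on $t+1$ lengths to the uniform law on $t$ lengths. Ancestry therefore does not accumulate at the frontier.

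**Theorem 4 (Linear rate and minimax optimality).**

*(a) With depth-balanced weights, under (S2),*

$$
\mathrm{Bias}_t\le\frac{AL^4(t+1)}N,\qquad\mathrm{MSE}_t\le\frac{8AL^4(t+1)}N .
$$

*Under (S1), these bounds hold with $\kappa H_{t+1}$ in place of $AL^4$.*

*(b) Let $A,L\ge2$ and $f(z)=|z|/(T+1)$. Consider any estimator of $\pi_T(f)$ that may evaluate scores freely and that accesses $p$ only by sampling at most $N(T+1)$ steps at adaptively chosen prefixes. On some model satisfying (S2), its mean squared error is at least $c\min\{1,AT/N\}$, where $c>0$ is absolute.*

Algorithm 1 samples exactly $N(T+1)$ steps. For fixed $L\ge2$, the depth-balanced weights are thus optimal in $A$, $T$ and $N$. Backtracking remains substantial: when all lengths have equal target mass, half of that mass is assigned to retained prefixes. The proof is in Appendix D.

## 6 Conclusion

We strengthened the consistency theorem for PB-SMC to a finite-sample bound and determined its worst-case rate. The original weights require a particle budget quadratic in the horizon. For approximate value functions, depth-balanced weights reduce this to the optimal linear budget.

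As in [1], the guarantees concern the PRM-defined target, and we have not measured answer accuracy on benchmarks. The lower bound is a statement about long horizons, with unoptimized constants. Optimality among all algorithms is claimed only under (S2) with sampling access.

## References

[1] D. Tran, D. A. Le, N. Luu, Q. Pham, T. Pham, and H. Bui. Beyond the frontier: Stochastic backtracking for efficient test-time scaling. arXiv:2605.25143, 2026.

[2] M. Karamanis and U. Seljak. Persistent sampling: Enhancing the efficiency of sequential Monte Carlo. arXiv:2407.20722, 2024.

[3] E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

[4] D. Rohatgi et al. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[5] N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

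[6] Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

[7] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[8] C. Andrieu, A. Lee, and M. Vihola. Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers. *Bernoulli*, 24(2), 2018.

[9] J. H. Huggins and D. M. Roy. Sequential Monte Carlo as approximate sampling: Bounds, adaptive resampling via ∞-ESS, and an application to particle Gibbs. *Bernoulli*, 25(1), 2019.

[10] N. Schweizer. Non-asymptotic error bounds for sequential MCMC and stability of Feynman–Kac propagators. arXiv:1204.2382, 2012.

[11] P. Del Moral, A. Doucet, and A. Jasra. Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 68(3), 2006.

[12] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28(2), 2018.

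[13] K. B. Athreya and P. E. Ney. *Branching Processes*. Springer, 1972.

[14] D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.*, 1(1), 1973.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Lineages and the finite-sample bound

### A.1 A backward representation

We first lift the target to particle histories. The *lineage* of a round-$t$ particle is the sequence $\xi=(\xi_0,\dots,\xi_t)$ of prefixes held by its ancestors and itself. Set $\xi_{-1}=x_0$, $Z_{-1}=1$ and $G_0(x_0,u)=g_0(u)$. For $j\ge1$ and $v\in\{\mathrm{pa}(u),u\}$ with $1\le|v|\le j$, define

$$
B_j(u,v)=\begin{cases}a_j(u),&v=\mathrm{pa}(u),\\1-a_j(u),&v=u,\end{cases}
\qquad G_j(v,u)=B_j(u,v)\frac{g_j(u)}{g_{j-1}(v)}.
$$

These kernels vanish on all other pairs. Put

$$
Q_j(v,u)=p(u\mid v)G_j(v,u),\qquad h_{j,s}=\frac{Q_{j+1}\cdots Q_s1}{Z_s},\qquad
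\Pi_t(\xi)=\frac1{Z_t}\prod_{j=0}^tQ_j(\xi_{j-1},\xi_j).
$$

Let $n_j=j$ if $\xi_j=\xi_{j-1}$, and $n_j=1$ otherwise. For $j\le s$, set

$$
w_{j,s}(\xi)=Z_{j-1}G_j(\xi_{j-1},\xi_j)\,h_{j,s}(\xi_j)/n_j .
$$

**Lemma 1 (Subtree bound).** *$\Pi_s$ is the law obtained by drawing $\xi_s\sim\pi_s$ and applying $B_s,\dots,B_1$. Its round-$j$ marginal is $\mu_{j,s}=\widetilde\pi_jh_{j,s}$. With $(v,u)=(\xi_{j-1},\xi_j)$,*

$$
w_{j,s}(\xi)\le\frac{\mu_{j,s}(u)}{n_j\pi_{j-1}(v)p(u\mid v)}\le\frac{\pi_s([u])}{n_j\pi_{j-1}(v)p(u\mid v)}.\tag{5}
$$

*Proof.* We have $Q_0(x_0,\cdot)=\widetilde\pi_0$ and, for $j\ge1$,
$$\widetilde\pi_{j-1}(v)Q_j(v,u)=\widetilde\pi_j(u)B_j(u,v).$$
Each $B_j$ is a Markov kernel. Multiplying these identities gives the first claim, and summing out the other coordinates gives the second. They also give $Z_{j-1}G_j(v,u)\pi_{j-1}(v)p(u\mid v)\le\widetilde\pi_j(u)$, which proves the first inequality. The second holds because every lineage through $u$ ends in $[u]$. ∎

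### A.2 A moment recursion along one lineage

Let $\mathcal F_j$ be the history through round $j$, with $\mathcal F_{-1}$ trivial. Give each round-$j$ particle the *mass* $\widehat Z_{j-1}W_j/N$, where $\widehat Z_{-1}=1$ and $\widehat Z_j$ is the total mass in round $j$. Let $\Gamma_j$ be the resulting measure on lineages. Functions of prefixes act on the last coordinate, so $\widehat\pi_j(f)=\Gamma_j(f)/\widehat Z_j$.

By (1), the following properties hold with $\lambda=1$.

1. Given $\mathcal F_{j-1}$, the round-$j$ particles, with their masses and lineages, are independent.
2. $\mathbb E[\Gamma_j(\xi_{0:j})\mid\mathcal F_{j-1}]=\Gamma_{j-1}(\xi_{0:j-1})Q_j(\xi_{j-1},\xi_j)$, where $\Gamma_{-1}=1$.
3. A particle with lineage $\xi_{0:j}$ has positive mass at most $\lambda\widehat Z_{j-1}G_j(\xi_{j-1},\xi_j)/(Nn_j)$.

The next two lemmas use only these properties. We allow $\lambda\ge1$ in order to treat adaptive powers later. Define

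$$
\Lambda_t(\xi)=\frac\lambda N\max_{s\le t}\sum_{j=0}^sw_{j,s}(\xi),\qquad
M_j^\xi=\frac{\Gamma_j(\xi_{0:j})}{Z_j\Pi_j(\xi_{0:j})},\qquad M_{-1}^\xi=1.
$$

By property 2, $M^\xi$ is a nonnegative martingale of mean one.

**Lemma 2 (Lineage moments).** *Let $\varphi$ map lineages to $[0,1]$. If $\Lambda_t(\xi)<1$, then*

$$
\frac{\mathbb E[M_t^\xi\,\Gamma_t(\varphi)]}{Z_t}\le\Pi_t(\varphi)+\frac{\Lambda_t(\xi)}{1-\Lambda_t(\xi)}.\tag{6}
$$

*If $\varphi$ vanishes where $\Lambda_t>1/2$, then*

$$
\mathrm{Var}\big(\Gamma_t(\varphi)/Z_t\big)\le2\,\Pi_t(\Lambda_t\varphi).\tag{7}
$$

*Proof.* Fix $\xi$ and $s\le t$, and let $\varphi$ be a $[0,1]$-valued function of round-$s$ lineages. Put $\Phi_j=\mathbb E[\Gamma_s(\varphi)\mid\mathcal F_j]/Z_s$ for $-1\le j\le s$, so that $\Phi_{-1}=\Pi_s(\varphi)$.

For $j\ge0$, property 2 lets us write $\Phi_j=\sum_i\phi_i$ and $M_j^\xi=\sum_im_i$ as sums over round-$j$ particles. The terms $\phi_i,m_i\ge0$ depend only on the mass and lineage of particle $i$. Moreover, $\phi_i$ is at most that mass times the value of $h_{j,s}$ at its prefix. Independence gives

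$$
\mathbb E[M_j^\xi\Phi_j\mid\mathcal F_{j-1}]\le M_{j-1}^\xi\Phi_{j-1}+\sum_i\mathbb E[m_i\phi_i\mid\mathcal F_{j-1}].
$$

If $m_i>0$, particle $i$ has lineage $\xi_{0:j}$. Property 3 then gives $\phi_i\le\lambda w_{j,s}(\xi)\widehat Z_{j-1}/(NZ_{j-1})$. Write $e_j=\mathbb E[M_j^\xi\widehat Z_j]/Z_j$. Taking expectations and summing over $j$,

$$
\frac{\mathbb E[M_s^\xi\,\Gamma_s(\varphi)]}{Z_s}\le\Pi_s(\varphi)+\frac\lambda N\sum_{j=0}^sw_{j,s}(\xi)e_{j-1}
\le\Pi_s(\varphi)+\Lambda_t(\xi)\max_{-1\le j<s}e_j .
$$

Take $\varphi=1$. Since $e_{-1}=1$, induction gives $e_s\le1/(1-\Lambda_t(\xi))$ for all $s\le t$. Substituting this bound back proves (6). For (7), multiply (6) by $\Pi_t(\xi)\varphi(\xi)$ and sum over $\xi$. ∎

### A.3 Normalization

**Lemma 3 (Error after normalization).** *Let $\varepsilon=\Pi_t(\min\{1,\Lambda_t\})$. Then*

$$
\mathbb E[\Gamma_t(\xi)/\widehat Z_t]\ge(1-\Lambda_t(\xi))\Pi_t(\xi),\qquad \mathrm{Bias}_t\le\varepsilon,\qquad \mathrm{MSE}_t\le8\varepsilon .
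$$

*Proof.* The first claim is trivial if $\Lambda_t(\xi)\ge1$. Otherwise, Jensen's inequality under the probability measure with density $M_t^\xi$ gives

$$
\mathbb E[\Gamma_t(\xi)/\widehat Z_t]=\Pi_t(\xi)\,\mathbb E[M_t^\xi Z_t/\widehat Z_t]\ge\Pi_t(\xi)/e_t\ge(1-\Lambda_t(\xi))\Pi_t(\xi).
$$

Summing the positive parts of the deficits over $\xi$ bounds the bias.

For the MSE, fix $0\le f\le1$ and let $\mathcal G=\{\Lambda_t\le1/2\}$. With $f_1=f$ and $f_2=1-f$, put

$$X_k=\Gamma_t(f_k\mathbf 1_{\mathcal G})/Z_t,\qquad X_k'=\Gamma_t(f_k\mathbf 1_{\mathcal G^c})/Z_t.$$

Let $d_k=X_k+X_k'-\pi_t(f_k)$, which has mean zero. Direct substitution gives

$$
\widehat\pi_t(f)-\pi_t(f)=(1-\widehat\pi_t(f))\,d_1-\widehat\pi_t(f)\,d_2 .
$$

The absolute error is thus at most $\min\{1,\max_k|d_k|\}$. Its square is at most

$$
2\sum_k(X_k-\mathbb EX_k)^2+2\sum_k|X_k'-\mathbb EX_k'| .
$$

By (7) and $X_k'\ge0$, the expectation is at most $4\Pi_t(\Lambda_t\mathbf 1_{\mathcal G})+4\Pi_t(\mathcal G^c)\le8\varepsilon$. ∎

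### A.4 Proof of Theorem 1

By (5), $w_{j,s}(\xi)\le D_t(\xi_{j-1},\xi_j)/n_j$. A lineage ending at $z$ enters each $u\preceq z$ exactly once, and its retention rounds satisfy $\sum 1/n_j\le H_t$. Hence $\Lambda_t(\xi)\le K_t(\xi_t)/N$, and Lemma 3 gives the three bounds. Each $K_t(z)$ is finite, so $\varepsilon_t\to0$ by dominated convergence.

At constant power, $\widetilde\pi_s$ and $Z_s$ increase with $s$. For $v\ne x_0$ and $|v|-1\le i<s\le t$,

$$
\frac{\pi_s([u])}{\pi_i(v)}=\frac{Z_i}{Z_s}\,\frac{\widetilde\pi_s([u])}{\widetilde\pi_t(v)}\le\frac{\pi_t([u])}{m_t(v)} .
$$

For $v=x_0$, use $\pi_s([u])\le\widetilde\pi_t([u])/Z_0=\pi_t([u])/m_t(x_0)$. Now bound the maximum in $K_t$ by a sum and average over $z\sim\pi_t$. This gives (4). ∎

## Appendix B. The quadratic upper bound

### B.1 Deterministic powers

**Lemma 4 (Mass of one level).** *Let $(v,u)$ be the round-$j$ transition of a lineage, with $0\le j\le s\le T$. For every $d\le s+1$,*

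$$
\pi_s([u]\cap\mathcal X_d)\le C_*\,\pi_{j-1}(v)\,p(u\mid v).
$$

*Under (S2), $C_*$ may also be replaced by $AL^4(j+1)/(s+1)$.*

*Proof.* Rescaling $r$ does not change the targets, so under (S1) we may assume $1\le r\le\rho$. Then $1\le g_i\le\kappa$ for all $i$, and $1\le Z_{j-1}\le Z_s$. The left side is at most $\kappa p(u)/Z_s$, while $\pi_{j-1}(v)p(u\mid v)\ge p(u)/Z_{j-1}$.

Under (S2), the averaging identity for $V$ forces $A\ge1$. It also gives

$$
\widetilde\pi_s([u]\cap\mathcal X_d)\le Lp(u)V(u)\le ALp(u)V(v),\qquad
L^{-1}\le\frac{Z_s}{(s+1)V(x_0)}\le L .
$$

For $j=0$, the required ratio is therefore at most $AL^2/(s+1)$. For $j\ge1$, it is at most $AL^2Z_{j-1}/Z_s$, and $Z_{j-1}/Z_s\le\min\{1,L^2j/(s+1)\}$. ∎

*Proof of Theorem 2(a).* Sum Lemma 4 over $d$ and apply (5). This gives $w_{j,s}\le C_*(s+1)$, so

$$
\Lambda_t\le\lambda C_*(t+1)^2/N.\tag{8}
$$

Apply Lemma 3 with $\lambda=1$. ∎

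### B.2 Adaptive powers

Random powers can break property 2. We restore it by assigning auxiliary masses to the same particles.

*Proof of Theorem 2(b).* Rescale so that $1\le r\le\rho$, which leaves the algorithm unchanged. Put $\nu=\kappa_*(T+1)^2/N$. We may assume $\nu\le1$.

Let $\bar\beta_t=\beta_0+\gamma t$, and use bars for kernels computed with these powers. Since $1/|\mathcal P_t|\le\sigma_t\le\rho/|\mathcal P_t|$ and $|\mathcal P_t|=N(t+1)$,

$$
0\le\bar\beta_t-\beta_t\le\delta:=\gamma\rho H_T/N .
$$

By (2), $G_j/\bar G_j\in[\rho^{-\delta},\rho^\delta]$. Put $\eta=T\delta\log\rho$. The inequalities $\gamma T\log\rho\le\rho^{\gamma T}$ and $H_T\le(T+1)^2/4$ give $\eta\le\nu/4$.

A round-$j$ particle of mass $\omega$ receives the auxiliary mass $\bar\omega=\omega\prod_{i=1}^j\bar G_i/G_i$, with the product taken along its lineage. Thus $e^{-\eta}\le\bar\omega/\omega\le e^\eta$. A predecessor $k$ is chosen with probability $\omega_k/\widehat Z_{j-1}$, and its successor has auxiliary mass

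$$
\frac{\bar\omega_k}{\omega_k}\cdot\frac{\widehat Z_{j-1}\bar G_j}{Nn_j}.
$$

The auxiliary masses therefore satisfy properties 1–3 for the deterministic barred kernels, with $\lambda=e^{2\eta}\le\sqrt e$. By (8) and Lemma 3, their normalized measure has bias at most $\sqrt e\,\nu$ and MSE at most $8\sqrt e\,\nu$.

The actual normalized weights are at least $e^{-2\eta}$ times the auxiliary ones. The two measures are thus within $2\eta$ in total variation. Similarly, the targets with powers $\beta_t$ and $\bar\beta_t$ are within $\delta\log\rho\le\eta$. The bias is at most $\sqrt e\,\nu+2\eta\le3\nu$. For either target, the MSE is at most $16\sqrt e\,\nu+2(3\eta)^2\le28\nu$. ∎

## Appendix C. The lower bound for PB-SMC

### C.1 A model with two traces

In this appendix, positive constants $c,C$ depend only on $b$, and $T$ is sufficiently large in terms of $b$. Set

$$
n=\lfloor T/2\rfloor,\qquad\theta=\frac1{2\kappa},\qquad\nu=\frac{\kappa(T+1)^2}N .
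$$

The first step is *good* with probability $\theta$ and *bad* otherwise. All later steps are deterministic. Good prefixes longer than $n+1$ have score $\kappa^{1/\beta_T}$, and all other prefixes have score one. Then $Z_j=j+1$ for $j\le n$, and $Z_T\le\frac32(T+1)$. Each good prefix with length in $[n+2,T+1]$ has $\pi_T$-mass at least $1/(3(T+1))$.

Scores are nondecreasing along each trace, and the powers are nondecreasing. So (2) gives $F_j\ge1$. The weights in each round then sum to at least $N$, and hence $\widehat Z_T\ge1$.

Call $j+1-|\xi_j|$ the *lag* of a lineage at round $j$. Under $B_j$, a zero lag stays zero. A positive lag either stays fixed or drops by one, and it drops with probability $1-a_j(\xi_j)\ge1-\alpha_j\ge b$. Therefore, if $\xi_T$ has lag $\ell$,

$$
\Pi_T(\text{lag at round }n\text{ is }0\mid\xi_T)\ge\mathbb P\big(\mathrm{Bin}(T-n,b)\ge\ell\big).\tag{9}
$$

Let $u_j$ be the good prefix of length $j+1$. Let $J_j$ be its number of copies in $\mathcal P_j$, and put $y_j=\widehat\pi_j(u_j)$. For $j\ge1$, given $\mathcal F_{j-1}$, we have $J_j\sim\mathrm{Bin}(N,y_{j-1})$.

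### C.2 Small budgets

**Lemma 5 (Frontier extinction).** *If $\nu\ge1/48$, then $\mathrm{MSE}_T\ge c$. There is also $\nu_1=\nu_1(b)\ge1$ such that $\nu\ge\nu_1$ implies $\mathrm{Bias}_T\ge b/48$.*

*Proof.* **Size of the frontier.** Let $\widetilde J_j$ and $\widetilde y_j$ be the number and total normalized weight of all round-$j$ particles of length $j+1$. For $1\le j\le n$, these particles have weight one. Other children have weight $\alpha_j$, and retained particles have weight at least $(1-\alpha_j)/j$. The total weight is at least $N+b\widetilde J_j$, so

$$
\widetilde y_j\le\frac{\widetilde J_j/N}{1+b\widetilde J_j/N},\qquad y_j\le q:=\frac1{1+b},\qquad Ny_j\le J_j .
$$

We have $\mathbb E\widetilde J_j=N\mathbb E\widetilde y_{j-1}$ and $\widetilde y_0=1$. Jensen's inequality and induction give $\mathbb E\widetilde y_j\le1/(1+bj)$. Through round $n$, the weights and lengths evolve independently of the labels good and bad. Hence $\mathbb Ey_j=\theta\,\mathbb E\widetilde y_j$, and $\mathbb EJ_k\le\theta N/(bk)$ for $1\le k\le n$.

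**Extinction.** For $\tau\in[0,\infty]$, let $\psi(\tau)=-q^{-1}\log(1-q+qe^{-\tau})$. For $1\le j<n$, concavity of the logarithm and the bounds on $y_j$ give

$$
\mathbb E[e^{-\tau J_{j+1}}\mid\mathcal F_j]=\big(1-y_j(1-e^{-\tau})\big)^N\ge e^{-\psi(\tau)J_j}.
$$

At $\tau=\infty$, the left side means $\mathbb P(J_{j+1}=0\mid\mathcal F_j)$.

We have $\psi(0)=0$, $\psi'(0)=1$, $\psi''<0$ and $\psi(\infty)<\infty$. Thus $0<\psi(\tau)\le\tau-c\tau^2$ on $(0,\psi(\infty)]$. The iterates $\tau_1=\psi(\infty)$, $\tau_{i+1}=\psi(\tau_i)$ satisfy $1/\tau_{i+1}\ge1/\tau_i+c$, so $\tau_i\le C/i$. With $k=\lfloor n/2\rfloor$, iteration and Jensen's inequality give

$$
\mathbb P(J_n=0)\ge\mathbb Ee^{-\tau_{n-k}J_k}\ge e^{-C\theta N/T^2}\ge e^{-C'/\nu}.\tag{10}
$$

**Lost mass.** Let $\mathcal D$ be the set of good prefixes whose lag at round $T$ is at most $bT/4$. They are all longer than $n+1$, so $\pi_T(\mathcal D)\ge b/24$. By (9) and the Chernoff bound, lineages that end in $\mathcal D$ and have $\xi_n\ne u_n$ carry $\Pi_T$-mass at most $e^{-bT/16}$.

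On $\{J_n=0\}$, every particle has $\xi_n\ne u_n$. Since $\widehat Z_T\ge1$ and $\mathbb E\Gamma_T=Z_T\Pi_T$,

$$
\mathbb E\big[\widehat\pi_T(\mathcal D)\mathbf 1\{J_n=0\}\big]\le\tfrac32(T+1)e^{-bT/16}.\tag{11}
$$

If $\nu\ge1/48$, then (10), (11) and Markov's inequality give $\mathbb P(\widehat\pi_T(\mathcal D)\le b/48)\ge c$. This proves the MSE bound. They also give

$$\mathbb E\widehat\pi_T(\mathcal D)\le C'/\nu+\tfrac32(T+1)e^{-bT/16},$$

which is at most $b/48$ for large $\nu$ and $T$. ∎

### C.3 Large budgets

**Lemma 6 (Frontier fluctuations).** *If $\nu\le1/48$, then $\mathrm{MSE}_T\ge c\nu$. There is $\kappa_1=\kappa_1(b)\ge1$ such that, if also $\kappa\ge\kappa_1$, then $\mathrm{Bias}_T\ge c\nu$.*

*Proof.* Let $f$ be the indicator of good prefixes, and let $m=\pi_T(f)$. Since $\theta\kappa\le1-\theta$, we have $m\le1/2$. Define

$$
U=\widehat\pi_T(f)-m,\qquad\zeta=\widehat Z_T/Z_T,\qquad\Delta=U\zeta=\Gamma_T(f-m)/Z_T .
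$$

By (7) and (8), $\mathrm{Var}(\zeta)\le2\nu$ and $\|\Delta\|_2\le2\sqrt\nu$. We bound $\|\Delta\|_1$ from below by correlating $\Delta$ with the frontier counts.

**Influence of the frontier.** For $j\le n$, Lemma 1 and (9) give

$$
\theta h_{j,T}(u_j)=\mu_{j,T}(u_j)\ge\frac1{3(T+1)}\sum_{\ell=0}^{T-n-1}\mathbb P\big(\mathrm{Bin}(T-n,b)\ge\ell\big)\ge\frac{b(T-n)}{3(T+1)}\ge\frac b{12}.\tag{12}
$$

**A typical event.** For $j\le n$, put $Y_j=\widehat Z_jy_j$. This is $\theta$ times the martingale $M_j^\xi$ of the lineage $(u_0,u_1,\dots)$. We have $\mathrm{Var}(Y_0)\le\theta/N$ and $Y_j=\widehat Z_{j-1}J_j/N$. For $j\ge1$, the conditional variance of $Y_j$ is at most $\widehat Z_{j-1}Y_{j-1}/N$, whose mean is at most $2\theta j/N$ by (6). Hence

$$\mathrm{Var}(Y_j)\le\theta(T+1)^2/N=2\theta^2\nu.$$

Let $\zeta_j=\mathbb E[\zeta\mid\mathcal F_j]=\Gamma_j(h_{j,T})$. For $T/4\le j\le n$, let $E_j\in\mathcal F_{j-1}$ be the event that $Y_{j-1}/\theta$, $\widehat Z_{j-1}/j$ and $\zeta_{j-1}$ all lie in $[1/2,2]$. Each has mean one and variance at most $2\nu$. Chebyshev's inequality gives $\mathbb P(E_j)\ge1-24\nu\ge1/2$. On $E_j$, we have $y_{j-1}\le16\theta/T$.

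**Covariance.** Since $f$ is constant along lineages,

$$\Delta_j:=\mathbb E[\Delta\mid\mathcal F_j]=\Gamma_j\big((f-m)h_{j,T}\big).$$

Condition on $\mathcal F_{j-1}$. The retained particles are independent of $J_j$, and the $N$ children are i.i.d. A child equal to $u_j$ contributes $\widehat Z_{j-1}(1-m)h_{j,T}(u_j)/N$ to $\Delta_j$. The mean total contribution of the children has absolute value at most $\zeta_{j-1}$. On $E_j$, therefore, (12) gives

$$
\mathrm{Cov}(\Delta_j,J_j\mid\mathcal F_{j-1})\ge(1-m)Y_{j-1}h_{j,T}(u_j)-y_{j-1}\zeta_{j-1}\ge\frac b{48}-\frac{16}T\ge\frac b{96}.
$$

Put $d_j=\mathbf 1_{E_j}(J_j-Ny_{j-1})$ and $\Xi=\sum_{T/4\le j\le n}d_j$. It follows that $\mathbb E[\Delta\Xi]\ge cT$.

On $E_j$, the conditional mean of $J_j$ is at most $\mu:=16\theta N/T$, and $1\le\mu\le32T/\nu$. The binomial fourth central moment gives $\mathbb Ed_j^4\le\mu+3\mu^2\le4\mu^2$. For martingale differences, Burkholder's inequality [14] and Minkowski's inequality give $\|\sum_jd_j\|_4^2\le C_0\sum_j\|d_j\|_4^2$, with $C_0$ absolute. Thus $\|\Xi\|_4^2\le CT^2/\nu$.

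Hölder's inequality gives $(\mathbb E|\Delta\Xi|)^2\le\|\Delta\|_1\|\Delta\|_2\|\Xi\|_4^2$. We conclude that

$$
\|\Delta\|_1^2\ge c_1\nu\tag{13}
$$

for some $c_1=c_1(b)>0$.

**The two errors.** We have $\|\Delta\|_1^2\le\mathbb EU^2\,\mathbb E\zeta^2\le2\,\mathbb EU^2$, which proves the MSE bound.

For the bias, let $\Psi=\Gamma_T(1-f)/Z_T-(1-m)$, so that $\Delta=(1-m)(\zeta-1)-\Psi$. All bad prefixes have score one. On bad lineages, (5) therefore gives $w_{j,s}\le s+1$ and $\Lambda_T\le\nu/\kappa$. By (7), $\mathbb E\Psi^2\le2\nu/\kappa$. Since $\mathbb E\Delta=0$,

$$
-(1-m)\mathbb EU=(1-m)\mathbb E[U(\zeta-1)]=\mathbb E[U^2\zeta]+\mathbb E[U\Psi].
$$

By Cauchy–Schwarz, $\mathbb E\zeta=1$ and (13), the first term is at least $\|\Delta\|_1^2\ge c_1\nu$. By Theorem 2(a), the second has absolute value at most $\sqrt{8\nu}\sqrt{2\nu/\kappa}=4\nu/\sqrt\kappa$. Take $\kappa_1=\max\{1,64/c_1^2\}$. ∎

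### C.4 Proof of Theorem 3

Lemmas 5 and 6 give the MSE bound for all $\nu$. For the bias, take $\kappa_0=48\nu_1\kappa_1$. If $\nu\ge\nu_1$, use Lemma 5. Otherwise, build the model with $\kappa'=\kappa/(48\nu_1)\in[\kappa_1,\kappa]$ in place of $\kappa$. Its parameter is $\nu'=\nu/(48\nu_1)\le1/48$, and Lemma 6 gives bias at least $c\nu'$. ∎

## Appendix D. Depth-balanced weights and optimality

### D.1 Proof of Theorem 4(a)

Under the depth-balanced split, the backward length process is a Markov chain that does not depend on the content of the prefix. Let $P_i(d,k)$ be its kernel from round $i$ to round $i-1$. For $1\le k\le i$,

$$
\sum_{d=1}^{i+1}P_i(d,k)=\Big(1-\frac{k-1}i\Big)+\frac ki=\frac{i+1}i .
$$

Every column of $P_s\cdots P_{j+1}$ therefore sums to $(s+1)/(j+1)$. Consequently,

$$
\mu_{j,s}(u)=\sum_d\pi_s([u]\cap\mathcal X_d)\,(P_s\cdots P_{j+1})(d,|u|)\le\frac{s+1}{j+1}\max_d\pi_s([u]\cap\mathcal X_d).
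$$

Combine this with the first inequality in (5) and Lemma 4. Under (S2), we get $w_{j,s}\le AL^4$, so $\Lambda_t\le AL^4(t+1)/N$. Under (S1), we get $w_{j,s}\le\kappa(s+1)/(j+1)$, so $\Lambda_t\le\kappa(t+1)H_{t+1}/N$. Lemma 3 completes the proof. ∎

### D.2 Proof of Theorem 4(b)

We use Le Cam's two-point method [15]. Set

$$
\delta=\min\Big\{\frac1{T+1},\sqrt{\frac A{4N(T+1)}}\Big\}.
$$

In model $i\in\{0,1\}$, the steps are independent Bernoulli variables with mean $(1+i\delta)/A$. Both models use $\beta=1$ and the same score,

$$
r(x_{1:d})=\prod_{k=1}^d\frac{1+Ax_k}2 .
$$

Each factor is at most $A$ and has mean $1+i\delta/2$. Since $(1+\delta/2)^{T+1}\le\sqrt e<2$, condition (S2) holds with $V(z)=r(z)(1+i\delta/2)^{-|z|}$ and $V(x_0)=1$.

Under $\pi_T$, the length $d\in\{1,\dots,T+1\}$ has probability proportional to $e^{\tau d}$. Here $\tau=0$ in model 0, and $\tau=\log(1+\delta/2)\ge\delta/4$ in model 1. For every intermediate $\tau$, each length has probability at least $1/(2(T+1))$. The variance of the length is then at least half the uniform variance, that is, at least $T(T+2)/24$. The derivative in $\tau$ of the mean of $f$ equals this variance divided by $T+1$. So the two values of $\pi_T(f)$ differ by at least $\delta T/96$.

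The relative entropy of one step of model 1 with respect to model 0 is at most the $\chi^2$ divergence, which is $\delta^2/(A-1)\le2\delta^2/A$. By the chain rule, the relative entropy between the estimator's two transcript laws is at most $1/2$. Pinsker's inequality bounds their total variation distance by $1/2$.

In one of the two models, the estimator therefore errs by at least $\delta T/192$ with probability at least $1/4$. Since $\delta^2T^2\ge\min\{1/4,\,AT/(8N)\}$, the claim follows. ∎
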